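\documentclass[preprint]{elsarticle}
\usepackage{times}
\usepackage{amsthm,amssymb,amsmath}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{frontmatter}
\title{On the Exact Convergence Condition for the One-Dimensional Mean Shift Algorithm with a $C^1$ Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mean shift algorithm looks for modes of a kernel density estimate by repeated weighted averaging. Its standard convergence theorems, including the one-dimensional one, assume that the kernel is a convex function of $x^2$. For continuously differentiable, non-increasing profiles, we replace this assumption by a necessary and sufficient condition in dimension one. The algorithm converges for every finite data set and every starting point if and only if the profile has negative slope at the origin and the kernel is a strictly convex function of $|x|^3$ where it is positive. In the same setting we find the exact condition for every step size in $(0,2)$, and we characterize the kernels whose sequences are always monotone. For convex non-increasing profiles of finite initial slope, we also show that the total length of the one-dimensional sequence started at a data point is at most twice the range of the data. The constant two is optimal.
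\end{abstract}

\end{frontmatter}

\section{Introduction}
The mean shift algorithm moves a point to a weighted average of the data around it and repeats this step in order to reach a mode of an estimated probability density function (pdf). It goes back to Fukunaga and Hostetler \cite{Fukunaga}, and the work of Cheng \cite{Cheng} and of Comaniciu and Meer \cite{meer} made it a standard tool for clustering and image segmentation. These applications label a point by the limit of its mode estimate sequence, so one needs to know for which kernels the limit exists.

Write the kernel as a multiple of $k(x^2)$. When the profile $k$ is convex and decreasing, each step increases the estimated pdf \cite{meer,bound}. This does not by itself make the iterates converge. Li, Hu and Wu \cite{finite} identified the gap in the argument of \cite{meer} and proved convergence when there are finitely many stationary points. Aliyari Ghassabeh \cite{source} removed that assumption in dimension one. His theorem, which is our starting point, states that the sequence converges if $k$ is convex, differentiable and strictly decreasing and $-k'$ is strictly decreasing. In arbitrary dimension, convergence has since been proved for the Gaussian and certain positive definite kernels at large bandwidths \cite{gauss,pal}, and for the Epanechnikov kernel \cite{huang}. Yamasaki and Tanaka proved it for analytic kernels \cite{YT1} and for subanalytic kernels with Lipschitz gradient \cite{YT2}, where they also obtained a finite trajectory length. In addition, they showed that the one-dimensional Gaussian sequence is monotone \cite{YT1}. All of these results give sufficient conditions, and all concern convex profiles. They do not apply, for instance, to the tricube kernel $(1-|x|^3)_+^3$.

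In this paper we settle the one-dimensional problem for all continuously differentiable non-increasing profiles. Theorem~\ref{main} shows that the algorithm converges for all finite data sets and all starting points exactly when $k'(0)<0$ and the kernel is strictly convex in $|x|^3$ where it is positive. This class contains kernels for which the estimated pdf can decrease along the sequence, so the ascent argument behind the earlier theorems is not available. The theorem also describes the only possible failure when the convexity condition holds but $k'(0)=0$, as it does for the tricube kernel. Theorem~\ref{step} gives the exact condition for each step size in $(0,2)$. Theorem~\ref{length} strengthens the conclusion of \cite{source} for convex profiles: it bounds the length of the trajectory and the number of iterations, with optimal constants that do not depend on the kernel, the bandwidth or the sample size. Theorem~\ref{mono} determines when the sequences are monotone. In particular, eventual monotonicity, on which the proof in \cite{source} rests, holds for all data only if the profile is convex.

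Two related ideas come from elsewhere. Coppel \cite{coppel} proved that all orbits of a continuous self-map of a compact interval converge if the map has no orbit of period two. The ordering argument in Lemma~\ref{order} belongs to that theory (see also \cite{block}); we give it in full because the mean shift map can be discontinuous. The exponent three is familiar as the limit of local stability of iteratively reweighted least squares for the loss $|x|^p$ \cite{osborne}. What makes our criterion global, and valid for general kernels, is the two-point inequality of Lemma~\ref{two}.

Section~\ref{section2} fixes the notation. Section~\ref{section3} contains the theorems and their proofs, Section~\ref{section4} applies them to particular kernels, and Section~\ref{section5} concludes.

\section{Mean shift algorithm}\label{section2}
Let $x_1,\ldots,x_n\in\mathbb{R}$ be the data, with repetitions allowed. We call a profile $k:[0,\infty)\to[0,\infty)$ \emph{admissible} if it is continuously differentiable and non-increasing and $0<\int_{\mathbb{R}}k(x^2)\,dx<\infty$. Convexity is not required. With bandwidth $h>0$ and normalizing constant $c_k$, the estimated pdf is
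\[
\hat f(y)=\frac{c_k}{nh}\sum_{i=1}^n k\Big(\big(\tfrac{y-x_i}{h}\big)^2\Big).
\]
Dividing the data and the iterates by $h$ reduces every statement below to the case $h=1$, which we assume in all formulas. Put
\[
g=-k',\qquad w(r)=g(r^2),\qquad W(y)=\sum_{i=1}^n w(|x_i-y|).
\]
Thus $w(r)\ge0$ is the weight of a data point at distance $r$. For an admissible profile, $w$ is continuous and not identically zero, and
\begin{equation}\label{tail}
k(r^2)=\int_r^\infty 2t\,w(t)\,dt<\infty .
\end{equation}
The weighted mean at $y$ is
\[
M(y)=\frac{1}{W(y)}\sum_{i=1}^n x_i\,w(|x_i-y|).
\]
As in \cite{YT2}, we set $M(y)=y$ if $W(y)=0$. In both cases
\begin{equation}\label{basic}
W(y)\big(M(y)-z\big)=\sum_{i=1}^n (x_i-z)\,w(|x_i-y|)\qquad\text{for all }z\in\mathbb{R}.
\end{equation}
In particular, $\hat f'(y)=(2c_k/n)\,W(y)(M(y)-y)$.

Given $y_1\in\mathbb{R}$ and a step size $\omega\in(0,2)$, the mode estimate sequence is
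\begin{equation}\label{iter}
y_{j+1}=T(y_j),\qquad T(y)=y+\omega\big(M(y)-y\big).
\end{equation}
The mean shift algorithm is the case $\omega=1$, in which $T=M$. The other values give its damped and over-relaxed forms (cf.\ \cite{over}). The sequence is always bounded: if $|x_i|\le\rho$ for all $i$, then either $T(y)=y$ or $|T(y)|\le|1-\omega|\,|y|+\omega\rho$. If $k$ is admissible and the sequence converges, its limit is a stationary point of $\hat f$, because $\hat f'$ and $W$ are continuous and $M(y_j)-y_j\to0$.

Our conditions on the kernel are expressed through the function
\[
\Phi_\kappa(r,s)=\kappa\,(s-r)\big(w(s)+w(r)\big)-(s+r)\big(w(s)-w(r)\big),
\]
defined for $\kappa\ge0$ and $0\le r<s$. Note that $\Phi_\kappa(r,s)\ge0$ if $w(s)=0$, and that
\begin{equation}\label{phione}
\Phi_1(r,s)=2\big(s\,w(r)-r\,w(s)\big).
\end{equation}

\section{Convergence of the mean shift algorithm in one dimension}\label{section3}

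Our main result is the following.

\begin{thm}\label{main}
Let $k$ be an admissible profile and let $\omega=1$. The following statements are equivalent.
\begin{enumerate}[(i)]
\item The mode estimate sequence converges for every finite data set in $\mathbb{R}$ and every starting point.
\item It converges for every data set of two points and every starting point in the closed interval between them.
\item $g(0)>0$, and $t\mapsto k(t^{2/3})$ is strictly convex on the interval where it is positive.
\end{enumerate}
If the convexity condition in (iii) holds but $g(0)=0$, then every mode estimate sequence either converges or eventually alternates between two data values $a<b$. In the second case, every data point outside $\{a,b\}$ has weight zero at both $a$ and $b$.
\end{thm}

We prove it together with its extension to other step sizes.

\begin{thm}\label{step}
Let $k$ be an admissible profile, $\omega\in(0,2)$ and $\kappa=2/\omega-1$. For the iteration \eqref{iter}, each of the statements (i) and (ii) is equivalent to
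\begin{equation}\label{C}
\Phi_\kappa(r,s)>0\quad\text{whenever }0\le r<s\text{ and }w(s)>0 .
\end{equation}
For $\omega<1$, condition \eqref{C} holds if and only if $t\mapsto k(t^{2/p})$ is convex on $[0,\infty)$, where $p=1+2/\omega$.
\end{thm}

\begin{proof}[Proof of Theorems \ref{main} and \ref{step}]
We first compare the weighted means at two points. This step uses no regularity of $w$.

\begin{lem}\label{two}
Let $w:[0,\infty)\to[0,\infty)$ be any function, $\kappa\ge0$ and $a<b$. Put $c=(a+b)/2$, $\sigma=(b-a)/2$, and
\[
u_i=|x_i-c|,\qquad r_i=|u_i-\sigma|,\qquad s_i=u_i+\sigma ,
\]
so that $r_i\le s_i$ are the distances from $x_i$ to the two points $a,b$. Then
\begin{equation}\label{identity}
W(a)\big(c+\kappa\sigma-M(a)\big)+W(b)\big(M(b)-c+\kappa\sigma\big)=\sum_{i=1}^nE_i(a,b),
\end{equation}
where
\[
E_i(a,b)=\kappa\sigma\big(w(s_i)+w(r_i)\big)-u_i\big(w(s_i)-w(r_i)\big).
\]
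If $\Phi_\kappa\ge0$ everywhere, then all $E_i(a,b)\ge0$. If $x_i\ne c$ and $\Phi_\kappa(r_i,s_i)>0$, then $E_i(a,b)>0$.
\end{lem}

\begin{proof}
By \eqref{basic}, the contribution of $x_i$ to the left side of \eqref{identity} is
\[
\big(\kappa\sigma-(x_i-c)\big)\,w(|x_i-a|)+\big(\kappa\sigma+(x_i-c)\big)\,w(|x_i-b|),
\]
and this equals $E_i$ for either sign of $x_i-c$. If $u_i=0$, then $E_i=2\kappa\sigma w(\sigma)\ge0$. If $u_i>0$, then $r_i<s_i$ and
\[
u_i\,\frac{s_i-r_i}{s_i+r_i}=u_i\,\frac{\min\{u_i,\sigma\}}{\max\{u_i,\sigma\}}\le\sigma .
\]
Hence $E_i\ge u_i\Phi_\kappa(r_i,s_i)/(r_i+s_i)$, which gives both assertions.
\end{proof}

For the rest of the proof let $\kappa=2/\omega-1>0$. Then $c+\kappa\sigma=a+(b-a)/\omega$ and $c-\kappa\sigma=b-(b-a)/\omega$. Multiplying \eqref{identity} by $\omega$ therefore gives
\begin{equation}\label{key}
W(a)\big(b-T(a)\big)+W(b)\big(T(b)-a\big)=\omega\sum_{i=1}^nE_i(a,b).
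\end{equation}
We also use the following weaker form of \eqref{C}, in which $r=0$ is omitted:
\begin{equation}\label{Cweak}
\Phi_\kappa(r,s)>0\quad\text{whenever }0<r<s\text{ and }w(s)>0 .
\end{equation}
By continuity, \eqref{Cweak} implies $\Phi_\kappa\ge0$ everywhere.

Let $(\rho_0,\rho_1)$ be a component of the open set $\{r>0:w(r)>0\}$. If $\rho_0>0$, then $w(\rho_0)=0$, and for $s$ slightly larger than $\rho_0$ we have
\begin{equation}\label{gap}
\Phi_\kappa(\rho_0,s)=w(s)\big(\kappa(s-\rho_0)-(s+\rho_0)\big)<0 .
\end{equation}
Consequently \eqref{Cweak} also implies
\begin{equation}\label{support}
\{r>0:w(r)>0\}=(0,R)\quad\text{for some }R\in(0,\infty].
\end{equation}

Call $a<b$ a \emph{crossing pair} if $T(a)\ge b$ and $T(b)\le a$. Call a term $y_j$ \emph{rising} if $y_{j+1}>y_j$ and \emph{falling} if $y_{j+1}<y_j$.

\begin{lem}\label{order}
Suppose that no two terms of $\{y_j\}$ form a crossing pair and that the sequence is not eventually monotone. Then every term is rising or falling, and both kinds occur infinitely often. The rising terms increase strictly, the falling terms decrease strictly, and each rising term is smaller than each falling term.
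\end{lem}

\begin{proof}
If $y_{j+1}=y_j$ for some $j$, the sequence is eventually constant. This gives the first assertion. We claim that a rising term $y_j$ is smaller than all later terms. Otherwise let $l>j$ be the first index with $y_l\le y_j$. Then $l\ge j+2$ and $b=y_{l-1}>y_j$. Let $i\ge j$ be the first index with $y_{i+1}\ge b$. Then $i\le l-2$, and $a=y_i$ satisfies $y_j\le a<b$. Thus $T(a)\ge b$ and $T(b)=y_l\le a$, so $a,b$ is a crossing pair, a contradiction. By reflection, a falling term is larger than all later terms. The remaining assertions follow.
\end{proof}

\begin{lem}\label{limit}
Assume either \eqref{C}, or $\omega=1$ and \eqref{Cweak}. If no two terms of $\{y_j\}$ form a crossing pair, then $\{y_j\}$ converges.
\end{lem}

\begin{proof}
The sequence is bounded, so we may assume that it is not eventually monotone. By Lemma~\ref{order}, the rising terms increase to a limit $a$ and the falling terms decrease to a limit $b\ge a$. We must rule out $a<b$, so suppose that it holds.

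The sequence changes direction infinitely often. Hence there are rising terms $a_\nu\to a$ whose successors are falling, and falling terms $b_\nu\to b$ whose successors are rising. They satisfy
\[
a_\nu<a,\qquad T(a_\nu)>b,\qquad T(a_\nu)\to b,\qquad T(b_\nu)\to a .
\]
Apply \eqref{key} to $a_\nu<b_\nu$ and let $\nu\to\infty$. Since $W$ and the $E_i$ are continuous, we get $\sum_iE_i(a,b)=0$. By Lemma~\ref{two}, every $E_i(a,b)$ is zero.

On the other hand, $M(a_\nu)\to a+(b-a)/\omega>c$, where $c=(a+b)/2$. Fix $\nu$ with $M(a_\nu)>c$. Then $W(a_\nu)>0$, so some $x_i\ge M(a_\nu)>c$ has $w(x_i-a_\nu)>0$. For this point $0<s_i=x_i-a<x_i-a_\nu$, and \eqref{support} gives $w(s_i)>0$. Under \eqref{C} it follows that $\Phi_\kappa(r_i,s_i)>0$. If $\omega=1$, then $x_i\ge T(a_\nu)>b$, so $r_i>0$ and \eqref{Cweak} gives the same inequality. In both cases $E_i(a,b)>0$, a contradiction.
\end{proof}

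\emph{Condition \eqref{C} implies (i).} Suppose that $a<b$ is a crossing pair. Then $W(a)$ and $W(b)$ are positive, and both terms on the left of \eqref{key} are non-positive. As $\Phi_\kappa\ge0$, all terms on the right are non-negative. Therefore
\begin{equation}\label{cycle}
T(a)=b,\qquad T(b)=a,\qquad E_i(a,b)=0\ \text{ for all } i .
\end{equation}
In particular $M(a)=c+\kappa\sigma>c$, so some $x_i>c$ has $w(s_i)=w(x_i-a)>0$. Now \eqref{C} and Lemma~\ref{two} give $E_i(a,b)>0$, contrary to \eqref{cycle}. So there is no crossing pair, and Lemma~\ref{limit} yields (i). Clearly (i) implies (ii).

\emph{Statement (ii) implies \eqref{C}.} Suppose that $\Phi_\kappa(r,s)\le0$ for some $0\le r<s$ with $w(s)>0$. Let $(\rho_0,\rho_1)$ be the component of $\{t>0:w(t)>0\}$ that contains $s$, and consider the convex set
\[
\Omega=\{(r',s'):\rho_0\le r'<s'<\rho_1\}.
\]
The function $\Phi_\kappa$ is non-positive somewhere in $\Omega$: at $(r,s)$ if $\rho_0=0$, and by \eqref{gap} if $\rho_0>0$. Next, $w$ is not strictly increasing on $(\rho_0,\rho_1)$. This follows from $w(\rho_1)=0$ if $\rho_1$ is finite, and from \eqref{tail} otherwise. Hence some $(r',s')\in\Omega$ has $0<w(s')\le w(r')$, and $\Phi_\kappa$ is positive there. By continuity $\Phi_\kappa$ has a zero in $\Omega$, which we again denote by $(r,s)$.

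Put $x=(r+s)/2$ and $\sigma=(s-r)/2\in(0,x]$, and take the two data points $\pm x$. Then $W(\sigma)=w(r)+w(s)>0$ and
\[
M(\sigma)=x\,\frac{w(r)-w(s)}{w(r)+w(s)}=-\kappa\sigma,\qquad
T(\sigma)=\sigma-\omega(1+\kappa)\sigma=-\sigma .
\]
By symmetry $T(-\sigma)=\sigma$, so (ii) fails. This proves the first assertion of Theorem~\ref{step}.

\emph{The case $\omega=1$.} Let $\varphi(t)=k(t^{2/3})$, so that $\varphi'(r^3)=-\frac23\,w(r)/r$ for $r>0$. Assume \eqref{Cweak}. By \eqref{tail} and \eqref{support}, $\varphi$ is positive exactly on $[0,R^3)$. By \eqref{phione}, $w(r)/r$ is strictly decreasing on $(0,R)$, so $\varphi$ is strictly convex on $[0,R^3)$. Conversely, let $\varphi$ be strictly convex on the interval $[0,R^3)$ where it is positive. Then $w(r)/r$ is strictly decreasing on $(0,R)$ and $w$ vanishes on $[R,\infty)$, which gives \eqref{Cweak}. Finally, $\Phi_1(0,s)=2s\,g(0)$. Thus \eqref{C} is equivalent to (iii).

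Now assume only the convexity condition, that is, \eqref{Cweak}, and let $\{y_j\}$ be divergent. By Lemma~\ref{limit}, two of its terms form a crossing pair $a<b$. The derivation of \eqref{cycle} used only $\Phi_\kappa\ge0$. Hence the sequence eventually alternates between $a$ and $b$, and
\[
0=E_i(a,b)=(\sigma-u_i)\,w(s_i)+(\sigma+u_i)\,w(r_i)\qquad\text{for all }i.
\]
Let $x_i\notin\{a,b\}$, which means $u_i\neq\sigma$. If $u_i<\sigma$, both weights must vanish. If $u_i>\sigma$, then $r_i>0$, so \eqref{Cweak} and Lemma~\ref{two} force $w(s_i)=0$, and then $w(r_i)=0$ too. Thus $M(a)=b$ and $M(b)=a$ are averages of data points lying in $\{a,b\}$, so both $a$ and $b$ are data values. Theorem~\ref{main} is proved.

\emph{The case $\omega<1$.} Here $\kappa=p-2>1$. The derivative of $t\mapsto k(t^{2/p})$ at $t=r^p$ is $-\frac2p\,w(r)/r^\kappa$. So we must show that \eqref{C} holds if and only if $w(r)/r^\kappa$ is non-increasing on $(0,\infty)$. For $0<r<s$ with $w(r),w(s)>0$, write $s/r=e^{2\tau}$ and $w(s)/w(r)=e^{2\lambda}$. Then
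\begin{equation}\label{tanh}
\Phi_\kappa(r,s)>0\iff\tanh\lambda<\kappa\tanh\tau .
\end{equation}
Suppose that $w(r)/r^\kappa$ is non-increasing and $w(s)>0$. For $0<r<s$ we have $w(r)>0$ and $\lambda\le\kappa\tau$. Strict concavity of $\tanh$ on $[0,\infty)$ gives $\tanh\lambda\le\tanh(\kappa\tau)<\kappa\tanh\tau$. Moreover,
\[
\Phi_\kappa(0,s)=s\big((\kappa-1)w(s)+(\kappa+1)w(0)\big)>0 .
\]
Hence \eqref{C} holds. Conversely, assume \eqref{C}. By \eqref{support} it suffices to consider $0<r<s<R$. Apply \eqref{tanh} to consecutive members of the progression $re^{2l\tau/N}$, $l=0,\ldots,N$, and add. For large $N$ this gives
\[
\lambda\le N\operatorname{artanh}\big(\kappa\tanh(\tau/N)\big).
\]
The right side tends to $\kappa\tau$, so $w(s)/s^\kappa\le w(r)/r^\kappa$. Theorem~\ref{step} is proved.
\end{proof}

If $\Phi_\beta\ge0$ for some $\beta<1$, Lemma~\ref{two} also controls the distance travelled. The next theorem needs no continuity. It applies to every convex non-increasing profile of finite initial slope, with any choice of subgradient at the corners, and hence to the Epanechnikov kernel.

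\begin{thm}\label{length}
Let $w:[0,\infty)\to[0,\infty)$ be any function, let $\omega=1$, and let $D$ be the diameter of $\{y_1,x_1,\ldots,x_n\}\subset\mathbb{R}$.
\begin{enumerate}[(a)]
\item If $\Phi_\beta\ge0$ everywhere for some $\beta\in[0,1)$, then
\[
\sum_{j=1}^\infty|y_{j+1}-y_j|\le\frac{2D}{1-\beta}.
\]
\item If $w$ is non-increasing, then $\sum_j|y_{j+1}-y_j|\le2D$. Moreover, for every $\epsilon>0$, at most $D/\epsilon$ steps have length at least $\epsilon$.
\item Neither bound in (b) holds for all non-increasing $w$ after multiplication by a constant smaller than one. This remains so if we consider only admissible, strictly convex $C^\infty$ profiles and require $y_1$ to be a data point.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $\theta=(1+\beta)/2\in[1/2,1)$. Suppose that $a<b\le M(a)$. With $\kappa=\beta$, the first term of \eqref{identity} is negative, so the second is positive and $M(b)>c-\beta\sigma$. Thus
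\begin{equation}\label{return}
a<b\le M(a)\quad\Longrightarrow\quad b-M(b)<\theta\,(b-a).
\end{equation}
The reflected statement holds as well.

Let $d_j=|y_{j+1}-y_j|$ be the length of step $j$. All iterates lie in an interval of length $D$, so (a) and (b) are immediate for a monotone sequence. Otherwise, let $J\ge2$ be the first step whose direction is opposite to that of step $1$. For $j\ge J$ with $d_j>0$, let $j^*<j$ be the last step whose direction is opposite to that of step $j$, and put $G_j=|y_j-y_{j^*}|$. If $d_j=0$, the sequence is constant from $y_j$ on, and we put $G_j=0$. Note that $G_J=d_{J-1}$.

We claim that, for $j\ge J$ with $d_j>0$, the point $y_j$ lies on the segment from $y_{j^*}$ (excluded) to $y_{j^*+1}$ (included), and that
\begin{equation}\label{small}
d_j<\theta\,G_j .
\end{equation}
By \eqref{return}, the first part of the claim implies the second. The first part is trivial if $j^*=j-1$. Otherwise $(j-1)^*=j^*$, and by induction $y_j$ is obtained from $y_{j-1}$ by moving toward $y_{j^*}$ through the distance $d_{j-1}<G_{j-1}$. This proves the claim.

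It follows that $G_{j+1}$ equals $G_j-d_j$, $d_j$ or $0$, according as step $j+1$ keeps the direction of step $j$, reverses it, or has length zero. Put $L=\theta/(1-\theta)\ge1$. Using \eqref{small}, we obtain in all three cases
\begin{equation}\label{telescope}
d_j\le L\,(G_j-G_{j+1})\qquad(j\ge J),
\end{equation}
and this is trivially true if $d_j=0$. Summation gives
\[
\sum_{j\ge1}d_j\le|y_J-y_1|+L\,d_{J-1}\le(1+L)D=\frac{2D}{1-\beta}.
\]

(b) We have $\Phi_0(r,s)=(s+r)(w(r)-w(s))\ge0$, so (a) applies with $\beta=0$, $\theta=1/2$ and $L=1$. Call step $j$ long if $d_j\ge\epsilon$, and let $\nu$ be the finite number of long steps with $j\ge J$. The steps before $J$ have total length at most $D$, which settles the case $\nu=0$. If $\nu\ge1$, let $l$ be the last long step. Then $G_l>2\epsilon$ by \eqref{small}, and \eqref{telescope} gives
\[
d_{J-1}=G_J\ge G_l+(\nu-1)\epsilon>(\nu+1)\epsilon .
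\]
At most $(D-d_{J-1})/\epsilon$ long steps precede step $J-1$. The total number is therefore at most $(D-d_{J-1})/\epsilon+1+\nu<D/\epsilon$.

(c) Fix an integer $N\ge2$ and a non-increasing $C^\infty$ function $\psi$ that equals $1$ on $[0,5/4]$ and $0$ on $[7/4,\infty)$. For a large integer $Q$, let
\[
w(r)=\psi(r)+Q^{1/2-N}e^{-r^2/Q},\qquad k(t)=\int_t^\infty w(\sqrt u)\,du .
\]
This profile is admissible, strictly convex and $C^\infty$. Take the data
\[
\begin{array}{l|cccc}
\text{position}&-2&0&i\quad(2\le i\le N)&N+3\\ \hline
\text{multiplicity}&2Q^N&1&Q^{N+1-i}&(N+3)Q^N
\end{array}
\]
and start at $y_1=0$, so that $D=N+5$. Let $Q\to\infty$ with $N$ fixed. Uniformly for $y\in[-2,N+3]$, the second summand of $w$ gives the two outer positions the total weights $(2+o(1))Q^{1/2}$ and $(N+3+o(1))Q^{1/2}$. It gives all other positions total weight $O(Q^{-1/2})$. At $y_1$, the summand $\psi$ contributes only the weight $1$ at the origin. Hence
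\[
y_2\to\frac{(N+3)^2-4}{N+5}=N+1 .
\]
Now let $|y-i|\le1/4$ for an integer $3\le i\le N+1$. The position $i-1$ has total weight at least $Q^{N+2-i}\ge Q$. The summand $\psi$ vanishes for the positions to its left and for $N+3$, so all other positions together have weight $O(Q^{N+1-i}+Q^{1/2})$. Thus $M(y)\to i-1$ uniformly for such $y$. By induction, $y_j\to N+3-j$ for $2\le j\le N+1$.

The first $N$ steps therefore have total length $2N+o(1)$, and for large $Q$ each has length at least $\epsilon=1-1/N$. Both $2N/(2D)$ and $N/(D/\epsilon)$ tend to one as $N\to\infty$.
\end{proof}

Our last theorem identifies the kernels for which convergence is monotone.

\begin{thm}\label{mono}
Let $k$ be an admissible profile and let $\omega=1$. Consider the mode estimate sequences for all finite data sets in $\mathbb{R}$ and all starting points.
\begin{enumerate}[(a)]
\item They are all eventually monotone if and only if $k$ is convex.
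\item They are all monotone from the first term on if and only if $k$ is convex and
\begin{equation}\label{nbu}
w(0)\,w(r+s)\le w(r)\,w(s)\qquad\text{for all }r,s>0 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $k$ be convex. Then $w$ is non-increasing, and \eqref{phione} shows that \eqref{C} holds with $\kappa=1$. As proved above, there is no crossing pair and every sequence has a limit $y^*$. Suppose that some sequence is not eventually monotone. By Lemma~\ref{order}, there are terms $a<y^*<b$, arbitrarily close to $y^*$, with $M(a)>y^*>M(b)$. By \eqref{basic}, the function
\[
H(y)=\sum_{i=1}^n(x_i-y^*)\,w(|x_i-y|)
\]
satisfies $H(a)>0>H(b)$. But each summand is non-decreasing on an interval around $y^*$ that contains no data value different from $y^*$. This is a contradiction.

Conversely, suppose that all sequences are eventually monotone. Then they converge, so \eqref{C} holds with $\kappa=1$, and $q(t)=w(t)/t$ is non-increasing on $(0,\infty)$. Suppose that $k$ is not convex, so that $w(r)<w(s)$ for some $0<r<s$. For $r\le t<t'\le s$ we have
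\[
w(t')-w(t)\le(t'-t)\,q(t)\le(t'-t)\,q(r).
\]
Thus $w(t)-q(r)t$ is non-increasing on $[r,s]$. By Lebesgue's theorem on monotone functions, $w'$ exists almost everywhere on $[r,s]$ and $\int_r^sw'\ge w(s)-w(r)>0$. Choose $x$ with $w'(x)>0$ and take the data $\pm x$. For all small $y>0$,
\begin{equation}\label{alternate}
M(y)=x\,\frac{w(x-y)-w(x+y)}{w(x-y)+w(x+y)}<0,\qquad
M(y)+y=\frac{\Phi_1(x-y,x+y)}{2W(y)}>0 .
\end{equation}
Since $M$ is odd, a sequence started at a small $y_1>0$ changes sign at every step, a contradiction.

(b) Assume that $k$ is convex and \eqref{nbu} holds. By reflection it suffices to show that $b=M(a)>a$ implies $M(b)\ge b$. Put $\delta=b-a$. Some $x_i\ge b$ has positive weight at $a$, so $w(\delta)>0$ and $W(b)>0$. For every real $u$,
\[
w(\delta)\,u\,w(|u|)\ge w(0)\,u\,w(|u+\delta|).
\]
For $u>0$ this is \eqref{nbu}. For $u=-t<0$ it says that $w(\delta)w(t)\le w(0)w(|\delta-t|)$, which holds because $w$ is non-increasing and $|\delta-t|\le\max\{\delta,t\}$. Summing over $u=x_i-b$ and using \eqref{basic}, we get
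\[
w(\delta)\,W(b)\big(M(b)-b\big)\ge w(0)\,W(a)\big(M(a)-b\big)=0 .
\]

Conversely, let all sequences be monotone. By (a), $k$ is convex. Suppose that \eqref{nbu} fails for some $r,s>0$. Then $w>0$ on $[0,r+s]$ and
\[
\gamma=\frac{w(0)\,w(r+s)}{w(s)}-w(r)>0 .
\]
Choose an integer $N$ so large that $A=Nr\,w(r+s)-s\,w(0)>0$ and $Nr\gamma>s\,w(0)^2/w(s)$. The function $P(t)=A/(t\,w(s-t))$ is continuous on $(0,s)$ and tends to infinity as $t\to0$. It therefore takes positive integer values at arbitrarily small $t$. For such a $t$, place one data point at $-s$, $P(t)$ points at $-t$ and $N$ points at $r$, and let $y_1=-s$. The definition of $P(t)$ gives $y_2=0$. As $t\to0$,
\begin{align*}
W(0)M(0)&=Nr\,w(r)-s\,w(s)-A\,\frac{w(t)}{w(s-t)}\\
&\longrightarrow-Nr\gamma-s\,w(s)+\frac{s\,w(0)^2}{w(s)}<0 .
\end{align*}
So $y_1<y_2$ and $y_3<y_2$ when $t$ is small, a contradiction.
\end{proof}

\textbf{Remarks}
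\begin{enumerate}[(a)]
\item A differentiable convex profile is continuously differentiable. Hence Theorems~\ref{main} and \ref{mono}(a) contain the convergence and the eventual monotonicity obtained in \cite{source}. Theorem~\ref{length}(b) adds that the usual stopping rule $|y_{j+1}-y_j|<\epsilon$ is met for some $j\le D/\epsilon+1$. When $y_1$ is a data point, $D$ is the range of the data.

\item Statements (i) and (ii) allow starting points that are not data points. If $\Phi_\kappa$ takes a strictly negative value, convergence also fails from a data point. In that case the set $\Omega$ in the proof contains a segment at whose ends $\Phi_\kappa$ has strictly opposite signs. For $(r,s)$ on this segment, define $x$ and $\sigma$ as before. Place $N$ data points at each of $\pm x$ and one at each of $\pm\sigma$. By symmetry, \eqref{key} becomes
\[
2W(\sigma)\big(T(\sigma)+\sigma\big)=\omega\big(N\Phi_\kappa(r,s)+\Phi_\kappa(0,s-r)\big).
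\]
For large $N$ the right side changes sign along the segment. At a zero, the sequence started at the data point $\sigma$ alternates between $\pm\sigma$.

\item Lemmas~\ref{two} and \ref{limit} use the hypothesis on $w$ for one data point at a time. So the sufficiency of \eqref{C} and the bounds in Theorem~\ref{length}(a),(b) remain valid if each $x_i$ has its own weight function satisfying the respective hypotheses. Taking $p_i\,w(r/h_i)$ with $p_i,h_i>0$ covers weighted data and bandwidths that depend on the data point.

\item Data in $\mathbb{R}^d$ can be placed on a line, so the conditions of Theorems~\ref{main} and \ref{step} are necessary in every dimension. We do not claim that they are sufficient for $d\ge2$. Also, a limit is a stationary point of $\hat f$ but need not be a mode.
\end{enumerate}

\section{Examples}\label{section4}
We illustrate the theorems by exact calculations. The step size is $\omega=1$ unless stated otherwise.

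\emph{The tricube kernel.} The profile $k(t)=(1-t^{3/2})_+^3$ is admissible and not convex. The function $k(t^{2/3})=(1-t)_+^3$ is strictly convex on $[0,1)$, while $g(0)=0$. By Theorem~\ref{main}, the algorithm converges from every starting point unless there are two data values less than $h$ apart such that every other data value is at distance at least $h$ from both. If there is such a pair, the sequence started at one of its members alternates between the two. Any damping removes this exception. Indeed, $w(r)/r^\kappa$ is non-increasing for every $\kappa>1$, so Theorem~\ref{step} gives convergence for all data and all $\omega\in(0,1)$.

\emph{Exponential power kernels.} For the kernel $\exp(-|x|^p)$ with $p>2$ we have $w(r)=\frac p2r^{p-2}e^{-r^p}$. If $p\le3$, every sequence converges provided that the data have at least three distinct values. If $p>3$, then $w(r)/r$ increases near the origin, and Remark~(b) produces cycles. A step size $\omega<1$ gives convergence for all data and all starting points exactly when $\omega\le2/(p-1)$.

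\emph{An analytic family with three regimes.} Let $k(t)=(1+\alpha+t)e^{-t}$ with $\alpha>0$, so that $w(r)=(\alpha+r^2)e^{-r^2}$. The profile is convex exactly when $\alpha\ge1$. For $\alpha<1$,
\[
\max_{r>0}\frac{r\,w'(r)}{w(r)}=\max_{t>0}\Big(\frac{2t}{\alpha+t}-2t\Big)=2\big(1-\sqrt\alpha\big)^2,
\]
and the maximum is attained only at $r^2=\sqrt\alpha-\alpha$. Hence $w(r)/r$ is strictly decreasing if and only if $\alpha\ge\alpha_0=3/2-\sqrt2\approx0.086$. For $\alpha\ge1$ all sequences are eventually monotone. For $\alpha_0\le\alpha<1$ all sequences converge, but some oscillate forever. For $\alpha<\alpha_0$ some sequences diverge.

At $\alpha=\alpha_0$ a convergent sequence can have infinite length, so Theorem~\ref{length}(a) has no counterpart under condition (iii) alone. Take the data $\pm x$ with $x^2=\sqrt{\alpha_0}-\alpha_0$. Then $M$ is smooth and odd, and $M'(0)=-xw'(x)/w(x)=-1$. For small $y_1>0$, the sequence alternates in sign with decreasing modulus by \eqref{alternate}, and it tends to zero by Theorem~\ref{main}. Taylor's formula gives $|y_{j+1}|\ge|y_j|(1-By_j^2)>0$ for a constant $B$. If $\sum_j|y_j|$ were finite, the product $\prod_j(1-By_j^2)$ would be positive and $y_j$ could not tend to zero. Hence $\sum_j|y_{j+1}-y_j|\ge\sum_j|y_j|=\infty$.

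\emph{Convergence without ascent.} For $\alpha>0$, the profile $k(t)=\exp(-\alpha t-t^{3/2})$ satisfies (iii), since $g(0)=\alpha$ and $-\alpha t^{2/3}-t$ is strictly convex. Take the data $0,0,1$ and $y_1=0$. As $\alpha\to0$ we have $y_2=w(1)/(2\alpha+w(1))\to1$, and therefore
\[
\frac{\hat f(y_2)}{\hat f(y_1)}\to\frac{1+2e^{-1}}{2+e^{-1}}<1 .
\]
For small $\alpha$ the algorithm always converges, although it can decrease the estimated pdf.

\emph{Monotone and non-monotone convex profiles.} Condition \eqref{nbu} is the ``new better than used'' property of reliability theory \cite{barlow}, and it holds whenever $w$ is log-concave. Theorem~\ref{mono}(b) thus recovers the Gaussian monotonicity of \cite{YT1} and also covers the biweight and triweight kernels. The Cauchy profile $k(t)=1/(1+t)$ satisfies all the hypotheses of \cite{source}, but $w(0)w(4)=1/289>1/625=w(2)^2$. Its sequences are all eventually monotone, and some of them are not monotone.

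\section{Conclusion}\label{section5}
Among continuously differentiable non-increasing profiles, we have determined those for which the one-dimensional mean shift algorithm converges for all finite data sets and all starting points. Convexity of the kernel in $x^2$ is the exact condition for eventual monotonicity. The exact condition for convergence is weaker: strict convexity in $|x|^3$ where the kernel is positive, together with a positive weight at distance zero. We also obtained the exact condition for each step size in $(0,2)$, and optimal bounds on the length and on the number of long steps for convex profiles of finite initial slope. Our sufficiency proofs rely on the order of the real line, and higher dimensions would require a different argument.

\end{document}
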